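# Perfectly Covert Federated Learning of Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In covert optimization, a learner minimizes a function $f$ through a noisy gradient oracle while an eavesdropper reads the queries. The usual defense places the true iterates among decoys, which an eavesdropper with data of its own can score. This paper shows that for analytic losses the iterates need never be sent. The learner broadcasts i.i.d. noise around a public starting point and multiplies each response by a scalar, so the queries are independent of $f$.

Suppose that the gradient is an average of bounded functions of a fixed number of linear forms, holomorphic on a strip of half-width $\delta$. Suppose also that the search is confined to a ball of radius $R=\rho\delta$. The learner then finds an $\epsilon$-stationary point of a non-convex $f$ on that ball. In every dimension, its query bound is that of stochastic gradient descent multiplied by $\epsilon^{-O(\rho^{2/3}+\rho)}$. The class contains logistic regression and tanh networks whose weights after the first layer are frozen or parametrized to be bounded.

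We prove that in high dimension a factor $\epsilon^{-\Omega(\rho^{2/3}+\rho)}$ is necessary, already for strongly convex members of the class. For globally strongly convex members we also obtain mean squared error $O(1/N)$ from $N$ queries that depend on only the first $O(\log^4N)$ responses.

## 1 Introduction

### 1.1 Main Results

A learner sends queries $q_1,q_2,\dots$ to an oracle and receives noisy gradients $r_1,r_2,\dots$ of a function $f$. An eavesdropper sees the queries. In stochastic gradient descent (SGD) the query is the current estimate, so the eavesdropper gets the trained model for free. Jain and Krishnamurthy (2023) respond by splitting the rounds between the true SGD and a decoy. Is there a way to train a non-convex model that gives the eavesdropper nothing, whatever data it holds, and what does this cost?

Our approach separates the point that is queried from the point that is updated:

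$$
\begin{aligned}
\text{Query:}\quad & q_t=c+\sqrt{\tau_{j_t}}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d),\\
\text{Update:}\quad & x_{t+1}=\Pi\big(x_t-\gamma_t\,W_t(x_t)\,r_t\big).
\end{aligned}\tag{1}
$$

Here $c$ is a public anchor, such as a pre-trained model, and $\tau_{j_t}$ is a variance drawn from a fixed list. The map $\Pi$ projects on the ball of radius $R$ around $c$, and $\gamma_t$ is a step size. The signed scalar $W_t(x_t)$ turns the response at $q_t$ into an almost unbiased gradient at $x_t$. Every round is a learning round, and no query depends on $f$.

Let $\delta$ be the width of analyticity of the loss, as defined in (A1) below, and put
$$\rho=R/\delta,\qquad \varphi(\rho)=\max\{\rho^{2/3},\rho\}.$$

**Contributions:**

- Theorem 1 constructs the weights. Theorem 2 shows that, for non-convex losses satisfying (A1), perfect covertness multiplies the SGD query bound by $O(\epsilon^{-16\varphi(\rho)})$. The bound does not depend on the dimension.
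- Theorem 3 shows that the order $\varphi(\rho)$ of this exponent is optimal, for small and for large $\rho$. It is proved for strongly convex losses in high dimension, and it also covers learners that leak $o(\log(1/\epsilon))$ nats. Table 1 lists the resulting regimes.
- Theorem 4 treats globally strongly convex losses satisfying (A1) when no good anchor is known. The learner keeps the $O(1/N)$ rate of SGD, while the eavesdropper learns no more than the first $O(\log^4N)$ rounds contain.
- Proposition 1 verifies (A1) for a family of deep tanh classifiers, with constants that do not depend on the input dimension or on the data.

| Radius to be hidden | Queries needed for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ |
|---|---|
| $\rho=O(\log^{-3/2}(1/\epsilon))$ | $O(1/\epsilon)$, as for SGD |
| fixed $\rho\le1$ | $\epsilon^{-1-\Theta(\rho^{2/3})}$ |
| fixed $\rho\ge1$ | $\epsilon^{-1-\Theta(\rho)}$ |

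*Table 1: The price of perfect covertness for strongly convex analytic losses with a minimizer in the ball, in the worst case over the dimension (Corollary 1).*

### 1.2 Motivation and Related Works

In federated learning the eavesdropper is typically one of the clients. It therefore has data, and it can evaluate any model that it receives. A scheme that ever broadcasts the trained model is exposed to this test.

**Learner-private optimization:** Tsitsiklis et al. (2021) introduced the problem for binary search. Xu et al. (2021) extended it to one-dimensional and separable convex functions, and Tang et al. (2020) studied noisy convex problems against a restricted class of adversaries. In the Bayesian versions of these results, holding the eavesdropper's success probability to $p$ costs a factor of about $1/p$ in one dimension.

Jain and Krishnamurthy (2023; 2024) consider non-convex losses and a Markovian oracle, and schedule a true and a decoy SGD by stochastic control. Their covertness is demonstrated numerically, against a proportional sampling eavesdropper. The 2023 paper assumes equal priors on the two trajectories and an eavesdropper independent of the oracle. It also assumes that the learner knows the eavesdropper's data. Our guarantee needs none of these assumptions, but it does need analyticity.

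Cryptographic protocols also hide the weights (Kanpak et al., 2026; Sun et al., 2026). They change what the clients compute, whereas our clients return ordinary gradients.

**Non-adaptive optimization:** The queries in (1) are non-adaptive. For general convex losses, known non-interactive methods need a number of samples exponential in the dimension (Smith et al., 2017). Dagan and Feldman (2020) prove exponential lower bounds even for smooth linear models. Zheng et al. (2017) obtain quasi-polynomial bounds for smooth generalized linear models, with clients that send privatized copies of their features. Our upper bound applies to non-convex models and uses gradients only.

**Sources of the techniques:** The closest algorithm is the ReSQue estimator of Carmon et al. (2023), which builds on Bubeck et al. (2019). It reweights a gradient taken at a Gaussian perturbation of a reference point, and so estimates the gradient of a *smoothed* objective. The exponential factor in our weight is theirs. On its own, it needs a small smoothing radius for accuracy and a large one for low variance. We resolve this conflict with a signed mixture of radii and determine the order of the best possible trade-off.

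Removing smoothing bias by extrapolation is classical (see Bach, 2021), and Dufraiche et al. (2026) invert Gaussian noise added to the examples. Chebyshev nodes are used to stabilize extrapolation by Low et al. (2019). Our second design uses the maximally flat filter of Daubechies (1988). Hiding a random direction is a standard device in lower bounds (Nemirovski, 1994). The SGD analyses follow Ghadimi et al. (2016) and Lacoste-Julien et al. (2012), and the confidence boosting follows Hsu and Sabato (2016).

### 1.3 Organization

Section 2 states the model and gives the algorithm. Section 3 gives the lower bound and its consequences. Section 4 applies the results to federated classification. All proofs are in the Appendix.

**Limitations:** The upper and lower exponents agree only up to absolute constants. For non-convex losses the exponent of $1/\epsilon$ is located between $1+\varphi/56$ and $2+16\varphi$. The lower bound concerns the whole class, and a particular known loss may be easier. ReLU networks are not covered, and $\delta$ can be small for deep networks. The oracle must answer queries outside the search ball. No experiments are reported.

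## 2 Reweighted Stochastic Gradient Descent for Covert Optimization

This section describes the oracle, the learner and the eavesdropper, and then constructs the weights in (1). For a function $\Gamma$ on the strip $\{v\in\mathbb C^k:\max_i|\operatorname{Im}v_i|<\delta\}$, let $\|\Gamma\|_\infty$ be the supremum of its Euclidean norm.

**(A1)** The function $f:\mathbb R^d\to\mathbb R$ satisfies
$$\nabla f(x)=\lambda x+F(x),\qquad F(x)=\mathbb E\,[\Gamma(Ax)].$$
Here $\lambda\ge0$ is a known weight decay and $(A,\Gamma)$ is a random pair with unknown law. The matrix $A\in\mathbb R^{k\times d}$ has rows of norm at most $1$. The map $\Gamma$ is holomorphic from the strip to $\mathbb C^d$, and $\mathbb E\|\Gamma\|_\infty\le G$.

One should think of $(A,\Gamma)$ as a training example and of $Ax$ as its pre-activations. The choice $A=I_d$ is allowed, so (A1) also covers every $F$ that is bounded and holomorphic on the strip in $\mathbb C^d$. By Cauchy's estimate, $F$ is $(G/\delta)$-Lipschitz. Hence $\nabla f$ is $L$-Lipschitz with $L=\lambda+G/\delta$.

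**(A2)** The response is $r_t=\nabla f(q_t)+\eta_t$. Given the past and the learner's randomness up to round $t$, the noise $\eta_t$ has mean zero and $\mathbb E\|\eta_t\|^2\le\sigma^2$.

An *instance* is a function together with an oracle satisfying (A1-2). The learner knows $d,k,\delta,G,\lambda,\sigma$ and a public ball $\mathcal D=\{x:\|x-c\|\le R\}$. It seeks $\hat x\in\mathcal D$ with
$$\mathbb E\,[\operatorname{gap}(\hat x)^2]\le\epsilon,\qquad \operatorname{gap}(x)=\operatorname{dist}\big(0,\nabla f(x)+N_{\mathcal D}(x)\big),\tag{2}$$
where $N_{\mathcal D}$ is the normal cone. In the interior of $\mathcal D$, $\operatorname{gap}(x)=\|\nabla f(x)\|$.

**(E1)** The eavesdropper knows the algorithm and sees all queries. It may have any prior, any data and unlimited computing power, and it may control clients. It does not see the aggregated responses or $\hat x$.

**Definition 1. Leakage and perfect covertness:** The *leakage* of a learner is the supremum, over distributions on instances, of the mutual information between the instance and $(q_1,\dots,q_N)$. The learner is *perfectly covert* if its leakage is zero, that is, if the queries have the same law for every instance.

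Our learner has a stronger property. Its queries are i.i.d. from a public law and independent of all the data. The eavesdropper could generate them itself, so seeing them lowers its risk in no decision problem about $f$.

A *design* is a finite list of variances $\tau_j>0$ and real coefficients $\ell_j$ with $\sum_j\ell_j=1$. Put $\Lambda=\sum_j|\ell_j|$. In round $t$, draw $j_t=j$ with probability $|\ell_j|/\Lambda$, send the query in (1), and form

$$
\begin{aligned}
W_t(x)&=\Lambda\operatorname{sgn}(\ell_{j_t})\exp\!\Big(\frac{\langle x-c,\xi_t\rangle}{\sqrt{\tau_{j_t}}}-\frac{\|x-c\|^2}{2\tau_{j_t}}\Big),\\
\hat g_t(x)&=\lambda x+W_t(x)\,(r_t-\lambda q_t).
\end{aligned}\tag{3}
$$

The *overhead* of the design is $\Xi=\Lambda^2\exp(R^2/\min_j\tau_j)$. Its *bias* is the supremum of $\|\mathbb E\,\hat g_t(x)-\nabla f(x)\|$ over $x\in\mathcal D$. Expectations of $\hat g_t$ are conditional on the earlier rounds, and $x$ may depend on those rounds.

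**Theorem 1. (Gradient estimates from noise queries)** *Assume (A1-2). Every design satisfies*
$$\mathbb E\|\hat g_t(x)-\lambda x\|^2\le(G^2+\sigma^2)\,\Xi\qquad\text{for } x\in\mathcal D.$$
*For each integer $m\ge2$ there are explicit designs, depending only on $m,\delta,R$, with the following properties.*

*(a) For every $\rho>0$: the bias is at most $kGe^{-m}$, and $\Xi\le\exp\big(11m(\rho^{2/3}+\rho^2)\big)$.*

*(b) For $\rho\ge1$: the bias is at most $C_kG(\rho m)^ke^{-m}$, where $C_k$ depends only on $k$, and $\Xi\le\exp(30m\rho)$.*

Let $\Xi(b)$ be the least overhead among these designs whose bias bound is at most $b$. Choosing $m$ as small as possible gives, for $0<b\le\min\{1,kG\}$,

$$\Xi(b)\le\Big(\frac{e^2kG}{b}\Big)^{11(\rho^{2/3}+\rho^2)}\qquad\text{and}\qquad\Xi(b)\le C(k,G,\rho)\,b^{-32\varphi(\rho)}.\tag{4}$$

The first bound is polynomial in $k$. The second has the optimal order of exponent for fixed $k$.

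The exponent $2/3$ comes from a balance. With variances in $[\kappa\bar\tau,\bar\tau]$ and $\bar\tau\approx\delta^2/m$, extrapolating to variance zero costs $e^{O(m\sqrt\kappa)}$. Moving the center from $c$ to $x$ costs $e^{O(m\rho^2/\kappa)}$. The two are equal at $\sqrt\kappa=\rho^{2/3}$.

**Algorithm 1: Covert SGD from noise queries**

> **Input:** a design, a batch size $n$, step sizes $\gamma_1,\dots,\gamma_T$. Set $x_1=c$.
>
> For $i=1,\dots,T$:
> 1. Send $n$ fresh queries drawn as in (1).
> 2. Let $\bar g_i$ be the average of the $n$ estimates (3) at $x_i$.
> 3. Set $x_{i+1}=\Pi(x_i-\gamma_i\bar g_i)$.

Each response is processed in $O(d)$ arithmetic operations, as in SGD.

**Theorem 2. (Required number of queries)** *Assume (A1-2). Algorithm 1 is perfectly covert and has the following guarantees.*

*(a) Let $B>0$ be a known upper bound on $f(c)-\min_{\mathcal D}f$. Then (2) holds after*
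$$N=\Big\lceil\frac{100LB}{\epsilon}\Big\rceil\,\Big\lceil\frac{100(G^2+\sigma^2)\,\Xi(\sqrt\epsilon/10)}{\epsilon}\Big\rceil$$
*queries. With the other parameters fixed, $N=O(\epsilon^{-2-16\varphi(\rho)})$ uniformly in $d$.*

*(b) Suppose $f$ is $\mu$-strongly convex on $\mathcal D$ for a known $\mu>0$, and $\nabla f(x^*)=0$ for some $x^*\in\mathcal D$. Then, for any $b>0$, $N$ queries give*
$$\mathbb E\|\hat x-x^*\|^2\le\frac{b^2}{\mu^2}+\frac{8\big[(G^2+\sigma^2)\,\Xi(b)+(G+2\lambda R)^2\big]}{\mu^2N}.$$

These are the usual SGD bounds, of order $\epsilon^{-2}$ and $\epsilon^{-1}$, with the second moment of the stochastic gradient multiplied by $\Xi$.

## 3 The Price of Perfect Covertness

This section shows that no learner does substantially better than Algorithm 1. It then shows how a short open phase removes the price for strongly convex losses.

### 3.1 Lower Bound

The learner below is arbitrary. It may be adaptive, and it need not use Gaussian queries.

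**Theorem 3. (Necessary number of queries)** *Let $c=0$, $\lambda,\sigma>0$ and $G\ge\lambda(R+\delta)$, and suppose*
$$\sqrt\epsilon\le\frac{\lambda\delta}{169}\min\{\rho,1/\rho\}^2.$$
*The following holds for all sufficiently large $d$. Let a learner have leakage at most $I_0$ nats. Suppose that it achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance with $k=1$, Hessian between $\frac\lambda2I_d$ and $\frac{3\lambda}2I_d$, and minimizer in $\mathcal D$. Then*
$$N\ge c_0\,e^{-8I_0}\,\frac{\sigma^2}{\epsilon}\Big(\frac{\lambda^2\delta^2}{\epsilon}\Big)^{\varphi(\rho)/56},$$
*where $c_0>0$ is an absolute constant.*

On these instances $\operatorname{gap}(x)\ge\frac\lambda2\|x-x^*\|\ge\frac13\|\nabla f(x)\|$ for $x\in\mathcal D$. The bound therefore applies to objective (2) as well, with $9\epsilon$ in place of $\epsilon$.

The proof perturbs a quadratic centered at $Ru$, where $u$ is a random unit vector. The perturbation is analytic and changes the gradient at $Ru$ by $10\sqrt\epsilon$. Its gradient is much smaller, in mean square, at every point chosen independently of $u$.

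### 3.2 Structural Results

Let $N^*(\epsilon)$ be the least $N$ such that, in every dimension, some perfectly covert learner achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on all $(\lambda/2)$-strongly convex instances with minimizer in $\mathcal D$.

**Corollary 1. (Tight order of the overhead)** *Fix $k\ge1$, $\lambda,\sigma,\delta>0$ and $G$, with $c=0$ and $G\ge\lambda(R+\delta)$ throughout. Let $\epsilon\to0$.*

*(a) For fixed $R$,*
$$\Omega\big(\epsilon^{-1-\varphi(\rho)/56}\big)\le N^*(\epsilon)\le O\big(\epsilon^{-1-16\varphi(\rho)}\big).$$

*(b) If $R=R(\epsilon)\le\delta$, then $N^*(\epsilon)=O(1/\epsilon)$ if and only if $\rho=O(\log^{-3/2}(1/\epsilon))$.*

Letting $\delta\to0$ in Theorem 3 makes the exponent arbitrarily large while the condition number stays at most $3$. So smoothness and strong convexity alone give no dimension-free polynomial bound.

### 3.3 Covert Optimization after a Short Open Phase

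Corollary 1(b) says that a ball of inverse polylogarithmic radius can be hidden at constant overhead. For a strongly convex loss, such a ball can be located with very few queries.

**Theorem 4. (SGD rate with a polylogarithmic open phase)** *Assume (A1-2) with $\lambda>0$, and let $f$ be $\mu$-strongly convex on $\mathbb R^d$ with minimizer $x^*$. For all large $N$, there is a learner that makes $N$ queries and achieves*
$$\mathbb E\|\hat x-x^*\|^2=O(1/N).$$
*Its whole query sequence is a function of the first $O(\log^4N)$ responses and of independent randomness. The constants depend only on $k,\delta,G,\lambda,\mu,\sigma$.*

This learner is not perfectly covert. However, whatever the eavesdropper can compute after $N$ rounds, it could also compute from a record of the first $O(\log^4N)$ rounds and its own data.

## 4 Classification in a Federated Setting

We now check (A1) for classifiers. Inputs satisfy $\|a\|\le1$, as normalized text embeddings do. For logistic regression with labels $y\in\{0,1\}$, take $A=a^\top$ and $\Gamma(v)=a\,((1+e^{-v})^{-1}-y)$. Then (A1) holds with $k=1$, $\delta=\pi/2$ and $G=1$.

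**Proposition 1. (Tanh networks)** *Consider a feed-forward network with tanh activations and softmax cross-entropy loss. Let the first-layer matrix be freely trainable. Let every other weight or bias be either frozen or a fixed multiple of $\tanh$ of a trainable parameter. Then the expected loss, with or without weight decay, satisfies (A1). The number $k$ is the width of the first layer plus the number of other trainable parameters. The constants $\delta$ and $G$ do not depend on the input dimension or on the data distribution.*

Theorem 2(a) therefore covers fine-tuning all layers of such a network within distance $R$ of a public checkpoint.

**Eavesdropper with data:** Jain and Krishnamurthy (2023) distinguish an eavesdropper without useful data from one whose dataset is known to the learner. They leave the case of an unknown dataset open. Under Algorithm 1, in all three cases, the eavesdropper's best classifier is the one it can build from the checkpoint and its own data. A client that falsifies its responses can damage the learner's accuracy, but it cannot affect the queries.

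**Markovian oracle:** Suppose that an oracle state decides which rounds satisfy (A2). Suppose also that the learner observes this state, and that it is independent of the current query given the past. The learner then queries in every round of a fixed horizon and discards the bad responses. Theorem 2 bounds the number of good rounds required, and there is no schedule to hide.

## 5 Conclusion

For losses satisfying (A1), SGD on a ball can be run from queries that are independent of the problem. The overhead is polynomial in $1/\epsilon$, with an exponent of order $\rho^{2/3}+\rho$. This order is optimal in high dimension for strongly convex members of the class. The exact exponent remains open. So does the question of whether a short open phase removes the overhead for non-convex losses.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Mean and second moment:** The exponential in (3) is the density ratio of $\mathcal N(x,\tau_jI_d)$ to $\mathcal N(c,\tau_jI_d)$, evaluated at $q_t$. With (A2), this gives
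$$\mathbb E\,\hat g_t(x)=\lambda x+\sum_j\ell_j\,\mathbb E\,F(x+\sqrt{\tau_j}\,\xi).$$
Given $j_t=j$, the exponential has second moment $e^{\|x-c\|^2/\tau_j}$, so $\mathbb E\,W_t(x)^2\le\Xi$. Given the query, $\mathbb E\|r_t-\lambda q_t\|^2\le G^2+\sigma^2$. This proves the first claim.

For the bias, fix $(A,\Gamma)$ and $x$, and put $g(y)=\Gamma(A(x+y))$. We bound
$$\mathcal E=\Big\|g(0)-\sum_j\ell_j\,\mathbb E\,g(\sqrt{\tau_j}\,\xi)\Big\|$$
by a multiple of $\|\Gamma\|_\infty$. Averaging over $(A,\Gamma)$ then replaces $\|\Gamma\|_\infty$ by $G$.

**Design (a):** For real $y$ and $\xi$, the map $\zeta\mapsto g(y+\zeta\xi)$ is holomorphic for $|\zeta|<\delta/\|A\xi\|_\infty$. Cauchy's estimate gives
$$\|(\xi\cdot\nabla)^{2m}g(y)\|\le(2m)!\,\|\Gamma\|_\infty\,(\|A\xi\|_\infty/\delta)^{2m}.$$
For standard Gaussian $\xi$ we have $\mathbb E(\xi\cdot\nabla)^{2m}=(2m-1)!!\,\Delta^m$, where $\Delta$ is the Laplacian. Also $\mathbb E\|A\xi\|_\infty^{2m}\le k\,(2m-1)!!$. Hence
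$$\|\Delta^mg(y)\|\le k\,(2m)!\,\delta^{-2m}\|\Gamma\|_\infty.$$
By the heat equation, the $m$-th derivative of $\tau\mapsto\mathbb E\,g(\sqrt\tau\xi)$ is $2^{-m}\mathbb E\,\Delta^mg(\sqrt\tau\xi)$.

Set $\bar\tau=\delta^2/(em)$ and $\kappa=\min\{\rho^{4/3},1/4\}$. Take the nodes
$$\tau_j=\tfrac{\bar\tau}2\big[(1+\kappa)-(1-\kappa)z_j\big],\qquad z_j=\cos\frac{j\pi}{m-1},\qquad 0\le j\le m-1,$$
which lie in $[\kappa\bar\tau,\bar\tau]$. Let $\ell_j=\prod_{i\ne j}\tau_i/(\tau_i-\tau_j)$ be the Lagrange coefficients for evaluation at $\tau=0$. Apply the interpolation remainder formula to the inner product with any unit vector. Since $(2m)!/m!\le(2m)^m$,
$$\mathcal E\le\frac{\bar\tau^m}{m!}\cdot\frac{k\,(2m)!}{2^m\delta^{2m}}\|\Gamma\|_\infty\le k\Big(\frac{m\bar\tau}{\delta^2}\Big)^m\|\Gamma\|_\infty=ke^{-m}\|\Gamma\|_\infty.$$

The nodes increase with $j$, so $\ell_j$ has sign $(-1)^j$. The Chebyshev polynomial $T_{m-1}$ takes the value $(-1)^j$ at $z_j$, and interpolation reproduces it exactly. Therefore
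$$\Lambda=T_{m-1}\Big(\frac{1+\kappa}{1-\kappa}\Big)\le\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)^{m}\le e^{2.2m\sqrt\kappa},$$
where the last step uses $\sqrt\kappa\le1/2$. Thus
$$\log\Xi\le4.4m\sqrt\kappa+em\rho^2/\kappa.$$
For either value of $\kappa$, this is at most $11m(\rho^{2/3}+\rho^2)$.

**Design (b):** Let $n=\lceil\rho m\rceil\ge m$ and $h=\delta^2/(8em^2)$. Define the coefficients $\ell_j$ by
$$H(p)=\mathbb P\big(\operatorname{Bin}(2n-1,p)\ge n\big)=\sum_{j=n}^{2n-1}\ell_jp^j,$$
and let $\tau_j=jh$. Then $\sum_j\ell_j=H(1)=1$. Expanding each term $\binom{2n-1}{j}p^j(1-p)^{2n-1-j}$ gives $\Lambda\le9^n$. Since $\rho m\ge2$,
$$\log\Xi\le2n\log9+8e\rho^2m^2/n\le30\rho m.$$

A union bound gives $0\le1-H(p)\le(4(1-p))^n$ on $[0,1]$. Put $p_\omega=e^{-h\|\omega\|^2/2}$. If $\|\omega\|\le2m/\delta$, then $1-H(p_\omega)\le(2h\|\omega\|^2)^n\le e^{-n}$. For larger $\|\omega\|$ we have $e^{-\delta\|\omega\|/2}\le e^{-m}$. So for every $\omega$,

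$$\big(1-H(p_\omega)\big)\,e^{-\delta\|\omega\|/2}\le e^{-m}.\tag{5}$$

The function $g$ depends only on the projection of $y$ on the row space of $A$. Identify that space with $\mathbb R^{k'}$, where $k'\le k$; the case $k'=0$ is trivial. There $g$ is holomorphic and bounded by $\|\Gamma\|_\infty$ for $\|\operatorname{Im}y\|<\delta$.

Let $Y=3n\delta$ and $\chi(y)=\prod_i\chi_1(y_i)$, where $\chi_1$ is the indicator of $[-2Y,2Y]$ convolved with the $\mathcal N(0,\delta^2)$ density. We have $1-\chi(y)\le2ke^{-Y^2/(2\delta^2)}$ when $\|y\|_\infty\le Y$. Also
$$\mathbb P(\|\sqrt{\tau_j}\xi\|_\infty>Y)\le2ke^{-Y^2/(4nh)}.$$
Both exponents are at least $4n$ in absolute value. So replacing $g$ by $g\chi$ changes $\mathcal E$ by at most
$$4k(\Lambda+1)e^{-4n}\|\Gamma\|_\infty\le8ke^{-m}\|\Gamma\|_\infty.$$

The function $\chi_1$ is entire, has integral $4Y$, and satisfies $|\chi_1(s+it)|\le e^{t^2/(2\delta^2)}\chi_1(s)$. Shift the Fourier integral of $g\chi$ by $-it\omega/\|\omega\|$ and let $t\uparrow\delta$. This gives
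$$\|\widehat{g\chi}(\omega)\|\le e^{1/2}(4Y)^{k'}\|\Gamma\|_\infty\,e^{-\delta\|\omega\|}.$$
By Fourier inversion and (5), the error for $g\chi$ is
$$
\begin{aligned}
\Big\|(2\pi)^{-k'}\!\int\big(1-H(p_\omega)\big)\,\widehat{g\chi}(\omega)\,d\omega\Big\|
&\le e^{1/2}(2n\delta)^{k'}\|\Gamma\|_\infty\,e^{-m}\!\int e^{-\delta\|\omega\|/2}d\omega\\
&\le C_k'\,n^ke^{-m}\|\Gamma\|_\infty.
\end{aligned}
$$
Since $n\le2\rho m$, part (b) follows. $\square$

### A.2 Proof of Theorem 2

The queries are i.i.d. from a law fixed by the design, and their number is fixed. So the learner is perfectly covert.

**Part (a):** Put $\epsilon'=\epsilon/100$. Use a design with bias at most $\sqrt{\epsilon'}$, and take
$$n=\lceil(G^2+\sigma^2)\Xi/\epsilon'\rceil,\qquad T=\lceil LB/\epsilon'\rceil,\qquad\gamma_i=1/L.$$
Let $e_i=\bar g_i-\nabla f(x_i)$ and $s_i=x_{i+1}-x_i$. Within a batch the centered estimates are martingale differences, so $\mathbb E\|e_i\|^2\le2\epsilon'$.

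The projection satisfies $-\bar g_i-Ls_i\in N_{\mathcal D}(x_{i+1})$. In particular $\langle\bar g_i,s_i\rangle\le-L\|s_i\|^2$. By smoothness,
$$f(x_{i+1})-f(x_i)\le-\tfrac L2\|s_i\|^2+\|e_i\|\|s_i\|\le-\tfrac L4\|s_i\|^2+\|e_i\|^2/L.$$
Summing over $i$ gives
$$\frac{L^2}T\sum_i\mathbb E\|s_i\|^2\le\frac{4LB}T+8\epsilon'\le12\epsilon'.$$
The same inclusion gives $\operatorname{gap}(x_{i+1})\le2L\|s_i\|+\|e_i\|$. Let $\hat x$ be uniform on $x_2,\dots,x_{T+1}$. Then
$$\mathbb E\operatorname{gap}(\hat x)^2\le8\cdot12\epsilon'+2\cdot2\epsilon'=\epsilon.$$
The order of $N$ follows from (4).

**Part (b):** Take $n=1$, $\gamma_i=2/(\mu(i+1))$ and $\hat x=x_{N+1}$. Since $\lambda x^*=-F(x^*)$, we have $\lambda\|x\|\le G+2\lambda R$ on $\mathcal D$. So the gradient estimates have second moment at most
$$V=2(G^2+\sigma^2)\Xi(b)+2(G+2\lambda R)^2.$$
Let $D_i=\mathbb E\|x_i-x^*\|^2$. Strong convexity and the inequality $2b\|x-x^*\|\le\mu\|x-x^*\|^2+b^2/\mu$ give
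$$D_{i+1}\le(1-\mu\gamma_i)D_i+\gamma_ib^2/\mu+\gamma_i^2V.$$
Multiplying by $i(i+1)$ yields
$$i(i+1)D_{i+1}\le(i-1)i\,D_i+2ib^2/\mu^2+4V/\mu^2.$$
Summing over $i\le N$, we obtain

$$D_{N+1}\le\frac{b^2}{\mu^2}+\frac{4V}{\mu^2N}.\tag{6}$$

This is the claim. $\square$

### A.3 Proof of Theorem 3

Write $\varphi=\varphi(\rho)$, $\theta=10\sqrt\epsilon$ and $M=\log(\lambda\delta/\sqrt\epsilon)$. The hypothesis says that $e^{M/2}\ge13\max\{\rho,1/\rho\}$. It implies $\theta\le\lambda R$ and $\theta\le\lambda\delta/2$. We first construct the perturbation.

**Lemma 1. (A perturbation that blind queries miss)** *There is an integer $n\ge\varphi M/28-2$ such that the following holds for all large $d$. For each unit vector $u$ there is a function $\psi_u$, invariant under the orthogonal maps that fix $u$, with three properties.*

*(i) $\nabla\psi_u(Ru)=\theta u$.*

*(ii) $\nabla\psi_u(q)=\alpha(u,q)\,u+\beta(u,q)\,q/\|q\|$, with $\beta(u,0)=0$. For every fixed $q$ and uniformly random $u$, $\mathbb E_u[\alpha^2+\beta^2]\le2\theta^2e^{-n}$.*

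*(iii) $\nabla\psi_u(x)=\mathbb E\,\Gamma(Ax)$ as in (A1), with $k=1$ and $\mathbb E\|\Gamma\|_\infty\le\lambda\delta/2$.*

*Proof.* If $\varphi M<28$, take $n=0$ and $\psi_u(x)=\theta\langle u,x\rangle$. Otherwise let $n$ be the largest odd integer not exceeding $\varphi M/28$, and set
$$J=\lceil\rho^{-2/3}\rceil-1,\qquad\nu=\frac{\pi}{2\delta\varphi},\qquad h=\frac{7n}{R^2(2J+1)^2}.$$
Treating $\rho<1$ and $\rho\ge1$ separately, one checks that

$$J\le\frac1\varphi,\qquad\rho\sqrt{J+1}\ge\varphi,\qquad\nu R=\frac\pi2\min\{\sqrt\varphi,1\}.\tag{7}$$

Let $U_{2J}$ be the Chebyshev polynomial of the second kind, and put $D(p)=U_{2J}(\sqrt p)/(2J+1)$. This is a polynomial of degree $J$ with $D(1)=1$. The identity $U_{2J}(\cos\vartheta)=\sin((2J+1)\vartheta)/\sin\vartheta$ gives

$$D(p)^2\le\frac1{(2J+1)^2(1-p)}\qquad(0\le p<1).\tag{8}$$

By the three-term recurrence, the absolute values of the coefficients of $D$ sum to at most $(1+\sqrt2)^{2J}\le e^{2J}$. So the polynomial $K(p)=(pD(p))^n=\sum_iK_ip^i$ has degree $n(J+1)$ and satisfies $\sum_i|K_i|\le e^{2Jn}$.

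Since $n$ is odd, $\sin^ny=\sum_{j=1}^na_j\sin(jy)$ with $\sum_j|a_j|=1$. The function $\Phi(z)=-\sum_ja_j\cos(j\nu z)/(j\nu)$ is thus a bounded primitive of $\sin^n(\nu z)$. Define
$$\psi_u(x)=\varkappa\,\Phi(\langle u,x\rangle)\,K(p(x)),\qquad p(x)=e^{-h\|x\|^2/d},$$
with $\varkappa$ to be chosen. Its gradient has the form in (ii), with
$$\alpha=\varkappa\sin^n(\nu\langle u,q\rangle)\,K(p),\qquad\beta=-\varkappa\,\Phi(\langle u,q\rangle)\,K'(p)\,p\,\frac{2h\|q\|}d.$$
Below, $o(1)$ and $O(\cdot)$ refer to $d\to\infty$ with all other parameters fixed. The quantity $p\|q\|/\sqrt d$ is bounded, so $\beta=O(\varkappa d^{-1/2})$ uniformly in $u$ and $q$.

**Property (i):** We have $p(Ru)\to1$ and $K(1)=1$. So for large $d$, (i) holds for a choice
$$\varkappa=(1+o(1))\,\theta/\sin^n(\nu R).$$

**Property (ii):** At $q=0$ we have $\alpha=\beta=0$. For $q\neq0$, put $s=h\|q\|^2/d$ and $\zeta=\sqrt d\,\langle u,q\rangle/\|q\|$. Then $p=e^{-s}$ and $\langle u,q\rangle^2=\zeta^2s/h$. Using $|\sin y|\le|y|$, the inequality $sp^2\le1-p$, and (8),
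$$\big(\sin(\nu\langle u,q\rangle)\,pD(p)\big)^2\le\frac{\nu^2\zeta^2}{h(2J+1)^2}=\frac{\nu^2R^2\zeta^2}{7n}.$$
The right side does not depend on $\|q\|$. For uniform $u$ we have $\mathbb E\,\zeta^{2n}\le(2n-1)!!\le n^n$. Also $\sin(\nu R)\ge2\nu R/\pi$. Therefore
$$\mathbb E_u\,\alpha^2\le\varkappa^2(\nu^2R^2/7)^n\le(1+o(1))\,\theta^2(\pi^2/28)^n.$$
Since $\pi^2/28<1/e$ and $\beta=o(1)$ uniformly, (ii) holds for large $d$.

**Property (iii):** Let $\omega_i\sim\mathcal N(0,(2ih/d)I_d)$ and $w_{ij}=j\nu u+\omega_i$. Then $\cos(j\nu\langle u,x\rangle)\,p(x)^i=\mathbb E\cos\langle w_{ij},x\rangle$. Hence
$$\nabla\psi_u(x)=\varkappa\sum_{i,j}\frac{K_ia_j}{j\nu}\,\mathbb E\big[w_{ij}\sin\langle w_{ij},x\rangle\big].$$
A term $w\sin\langle w,x\rangle$ equals $\Gamma(Ax)$ with $A=w^\top/\|w\|$ and $\Gamma(v)=w\sin(\|w\|v)$. For this term,
$$\|\Gamma\|_\infty\le\|w\|e^{\delta\|w\|}\le e^{2\delta\|w\|}/\delta.$$
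Write the finite sum as an expectation, absorbing signs and normalization into $\Gamma$. This gives a representation with $k=1$ and
$$\mathbb E\|\Gamma\|_\infty\le\frac{\varkappa\,e^{2Jn}}{\delta\nu}\,\max_{i,j}\mathbb E\,e^{2\delta\|w_{ij}\|}.$$

By Gaussian concentration, $\mathbb E\,e^{2\delta\|\omega_i\|}\to e^{2\delta\sqrt{2ih}}$. By (7),
$$2\delta\Big(n\nu+\sqrt{2n(J+1)h}\Big)\le\frac{\pi n}\varphi+\frac{2\sqrt{14}\,n}{\rho\sqrt{J+1}}\le\frac{11n}\varphi.$$
Also by (7), $2Jn\le2n/\varphi$ and $\sin(\nu R)\ge\min\{\sqrt\varphi,1\}\ge e^{-1/(2\varphi)}$. Finally $1/(\delta\nu)=2\varphi/\pi$. Combining these bounds with $14n/\varphi\le M/2$ and $\theta=10\lambda\delta e^{-M}$,
$$
\begin{aligned}
\mathbb E\|\Gamma\|_\infty&\le(1+o(1))\,\frac{2\varphi}\pi\,\theta\,e^{14n/\varphi}\\
&\le(1+o(1))\,\frac{20}\pi\,\varphi\,e^{-M/2}\lambda\delta\\
&\le(1+o(1))\,\frac{20}{13\pi}\,\lambda\delta.
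\end{aligned}
$$
The last step uses $\varphi\le\max\{\rho,1/\rho\}$. Since $20/(13\pi)<1/2$, (iii) holds for large $d$. $\square$

We now prove the theorem.

**The two instances:** Draw $u$ uniformly from the unit sphere, and let
$$f_0(x)=\tfrac\lambda2\|x-Ru\|^2,\qquad f_1=f_0+\psi_u.$$
Both satisfy (A1) with $k=1$, because $\lambda R+\lambda\delta/2\le G$. By (iii) and Cauchy's estimate, $\|\nabla^2\psi_u\|\le\lambda/2$, so both Hessians lie in the required range.

By symmetry, the minimizer of $f_1$ lies on the line through $u$. By (i), it equals $(R-s)u$ for some $0\le s\le2\theta/\lambda\le2R$. So both minimizers are in $\mathcal D$.

For both functions, the oracle adds the noise $\frac\sigma{\sqrt2}(Z_1u+Z_2\,q/\|q\|)$, where $Z_1,Z_2$ are fresh standard Gaussians and the second term is omitted at $q=0$. This satisfies (A2). By (ii), the two responses are the same linear image of two Gaussian vectors in $\mathbb R^2$ whose means differ by $(\alpha,\beta)$. Their Kullback–Leibler divergence is therefore at most
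$$\iota(u,q)=\frac{\alpha(u,q)^2+\beta(u,q)^2}{\sigma^2}.$$
Let $P_0$ and $P_1$ be the joint laws of $u$, the learner's randomness and the transcript under $f_0$ and $f_1$.

**An accurate learner separates them:** Consider the event $\lambda\|\hat x-Ru\|<\theta/3$. By Markov's inequality, its complement has $P_0$-probability at most $9\epsilon/\theta^2=0.09$. On the event, $\|\nabla f_1(\hat x)\|\ge\theta-\frac32\cdot\frac\theta3=\theta/2$. So its $P_1$-probability is at most $0.04$. Thus

$$\operatorname{TV}(P_0,P_1)\ge0.87.\tag{9}$$

**A covert learner with few queries does not:** Suppose that
$$N<\frac{e^{-8(I_0+1)}\sigma^2e^n}{6400\,\epsilon}.$$
Let $S_t=\sum_{s\le t}\iota(u,q_s)$ and $E=\{S_N>1/32\}$. Let $Q$ be the product of the $P_0$-marginals of $u$ and $(q_1,\dots,q_N)$. By (ii), $\mathbb E_QS_N\le200N\epsilon e^{-n}/\sigma^2$. Markov's inequality gives $Q(E)\le e^{-8(I_0+1)}$.

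Under $P_0$, the mutual information between $u$ and the queries is at most $I_0$. The data processing inequality for the event $E$ gives
$$P_0(E)\log\frac1{Q(E)}\le I_0+\log2.$$
Hence $P_0(E)\le1/8$.

Let $P'$ be the law obtained when round $t$ is answered according to $f_1$ if $S_t\le1/32$, and according to $f_0$ otherwise. By the chain rule, $\operatorname{KL}(P_0\|P')\le1/32$. Pinsker's inequality gives $\operatorname{TV}(P_0,P')\le1/8$.

The laws $P'$ and $P_1$ agree outside $E$, so $\operatorname{TV}(P',P_1)\le P'(E)\le1/4$. Therefore $\operatorname{TV}(P_0,P_1)\le3/8$, which contradicts (9).

Finally, $e^n\ge e^{-2}(\lambda^2\delta^2/\epsilon)^{\varphi/56}$. The theorem follows with $c_0=e^{-10}/6400$. $\square$

### A.4 Proof of Corollary 1

Apply Theorem 2(b) with $\mu=\lambda/2$ and $b=\mu\sqrt\epsilon/(2L)$, and use $\|\nabla f(\hat x)\|\le L\|\hat x-x^*\|$. This gives $N^*=O(\Xi(b)/\epsilon)$. The second bound in (4) then gives the upper bound in (a). The lower bound is Theorem 3 with $I_0=0$, since an instance with $k=1$ is also an instance for every larger $k$.

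For (b), the first bound in (4) shows that $\Xi(b)=O(1)$ when $\rho^{2/3}\log(1/\epsilon)=O(1)$. Conversely, suppose $\rho^{2/3}\log(1/\epsilon)\to\infty$ along a sequence. Then $1/\rho\le\log^{3/2}(1/\epsilon)$ eventually, so Theorem 3 applies. It gives $\epsilon N^*\to\infty$ along that sequence. $\square$

### A.5 Proof of Theorem 4

Since $\lambda x^*=-F(x^*)$, we have $\|x^*\|\le G/\lambda$. Put $m=\lceil\log N\rceil+1$ and $R=\delta m^{-3/2}$.

**Open phase:** Run ordinary projected SGD on the ball of radius $G/\lambda$ around the origin. The responses there have second moment at most $V_0=4G^2+\sigma^2$. Apply (6) with $b=0$, and then Markov's inequality. A run of $\lceil144V_0/(\mu^2R^2)\rceil=O(\log^3N)$ steps ends within $R/3$ of $x^*$ with probability at least $3/4$, conditionally on the past.

Make $\lceil8\log N\rceil$ such runs. By the Azuma–Hoeffding inequality, more than half of them succeed with probability at least $1-1/N$. Let $c$ be an output that lies within $2R/3$ of more than half of the outputs, or any output if there is none. If more than half of the runs succeed, such an output exists and is within $2R/3$ of a successful one. In that case $\|c-x^*\|\le R$.

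This phase uses $O(\log^4N)$ queries, which is at most $N/2$ for large $N$.

**Covert phase:** Run Algorithm 1 for the remaining rounds, with anchor $c$, radius $R$ and design (a). Here $\rho^{2/3}=1/m$, so $\Xi\le e^{22}$, and the bias is at most $kG/N$.

If $\|c-x^*\|\le R$, then (6) gives mean squared error $O(1/N)$. Otherwise $\|\hat x-x^*\|\le2G/\lambda+R$, and this event has probability at most $1/N$. The queries in this phase are functions of $c$ and of fresh randomness. $\square$

### A.6 Proof of Proposition 1

Write the parameters as $x=(X,\vartheta)$, where $X$ is the first-layer matrix. For an example with input $a$, let $Ax=(Xa,\vartheta)$. The rows of $A$ are orthogonal and have norm at most $1$. The loss of the example is $h(Ax)$, where $h$ depends only on the label and the later layers. So we may take $\Gamma=A^\top\nabla h$, and it suffices to bound $\nabla h$ on a strip.

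For $|t|\le\pi/4$ we have
$$|\tanh(s+it)|\le1,\qquad|\operatorname{Im}\tanh(s+it)|\le2|t|.$$
Let the arguments of $h$ range over the strip of half-width $2\delta$. By induction over the layers, for small enough $\delta$, all later weights, activations and logits are bounded and have imaginary parts $O(\delta)$. The constants depend only on the layer widths, the frozen weights and the fixed multiples.

Choose $\delta$ so that all pre-activations and logits have imaginary part below $\pi/4$ in absolute value. The sum of the exponentiated logits then lies in a compact subset of the open right half-plane. So $h$ is holomorphic and bounded on this strip. Cauchy's estimate bounds $\nabla h$ on the strip of half-width $\delta$, uniformly over the finitely many labels. $\square$
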